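# A Short Error Analysis of Estimated Mean Progress Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean progress curve of a simulation-optimization solver is estimated by a ratio of averages from a two-level simulation. Eckman, Henderson and Shashaani describe the error of this estimator at a fixed time, with and without common random numbers across macroreplications. They assume a bounded objective, unbiased replications with positive and uniformly bounded variances, and fixed initial and optimal solutions with different objective values. We give a short, self-contained proof of their theorem under the same assumptions. An algebraic identity and one count of covariances yield an expansion with a free scale parameter, and the three parts of the theorem correspond to three values of that parameter. All constants are explicit. In particular, we obtain the exact variance formula stated for common random numbers, for which the original argument gives only an order bound.

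## 1 Introduction and Motivation

A simulation-optimization solver recommends random solutions whose quality must itself be estimated by simulation. An experiment on such a solver therefore has two levels: independent runs of the solver, called *macroreplications*, and fresh simulations of the recommended solutions, called *postreplications*. The experimenter must decide whether postreplications from different runs should share common random numbers (CRN).

Theorem 1 of Eckman et al. [2021] addresses this decision for the estimated mean progress curve. Their proof, the only one we know, bounds the variance of the estimator's numerator by a conditioning argument for each design and deduces consistency. It then linearizes the ratio with the bivariate mean value theorem, expands the gradient to control the remainder, and evaluates the variance of the linear term. Under CRN it obtains only the order of that variance. We follow the statement in this preprint. A journal version appeared as Eckman et al. [2023], whose text we have not compared.

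Our tools are classical. Writing the error of a ratio as a centered linear statistic over the denominator is the device of Fieller [1954]; see also Cochran [1977]. Computing a variance by counting pairs of terms that share an index is standard for U-statistics [Hoeffding, 1948, Lehmann, 1951]. The resulting row and column components are familiar from crossed random effects [Cornfield and Tukey, 1956, Owen, 2007]. In two-level simulation, Sun et al. [2011] use analysis of variance, and Zhang et al. [2022] treat shared inner samples through two-sample U-statistics. We use no result from these works without proof.

The contribution is a shorter route to the theorem:

- One covariance count covers both designs, and no Taylor expansion is needed.
- One expansion gives all three parts, so consistency needs no separate argument.
- Multiplying the linear term by a deterministic factor gives the exact CRN variance formula. An example shows that the unmodified linear term need not satisfy it.

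Section 2 specifies the experiment and Section 3 defines the estimator. Section 4 states and discusses the theorem, and Section 5 concludes. The entire proof is in Appendix A.

## 2 Problems, Solvers and Experimental Design

Fix a problem with objective function $f$, a solver, and a fraction $t\in[0,1]$ of the solver's budget. Let $X_1,X_2,\ldots$ be the i.i.d. solutions that successive macroreplications recommend at time $t$. The initial solution $x_0$ and an optimal solution $x^*$ are deterministic.

A replication at $x$ returns $Y(x,\xi)$, where $Y$ is measurable and $\xi$ denotes the random numbers used. The assumptions are those of Eckman et al. [2021].

**A1** The function $f$ is bounded, and $x^*$ optimizes it.

**A2** The initial gap $\Delta:=f(x_0)-f(x^*)$ is nonzero.

**A3** For every $x$, $\mathbb{E}Y(x,\xi)=f(x)$.

**A4** The function $\sigma^2(x):=\operatorname{var}Y(x,\xi)$ is positive and bounded.

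Taking $N$ postreplications on each of $M$ macroreplications produces an $M\times N$ array $Y_{mn}:=Y(X_m,\xi_{mn})$. There are two designs.

**Independence:** The $\xi_{mn}$ are i.i.d. copies of $\xi$.

**CRN:** We have $\xi_{mn}=\xi_n$, where the $\xi_n$ are i.i.d. copies of $\xi$.

The experiment also includes $L$ i.i.d. pairs $(Y_{0l},Y_{*l})$ of replications at $x_0$ and $x^*$, with arbitrary dependence within a pair. The three collections $\{X_m\}$, $\{\xi_{mn}\}$ and $\{(Y_{0l},Y_{*l})\}$ are mutually independent.

## 3 Mean Progress Curves

Let $\bar Y$, $\bar Y_0$ and $\bar Y_*$ be the averages of the $Y_{mn}$, the $Y_{0l}$ and the $Y_{*l}$, respectively. The *mean progress* at time $t$ and its estimator are

$$
\mu(t):=\frac{\mathbb{E}f(X_1)-f(x^*)}{\Delta}
\qquad\text{and}\qquad
\mu(t;L,M,N):=\frac{\bar Y-\bar Y_*}{\bar Y_0-\bar Y_*}.
$$

If its denominator vanishes, the estimator is assigned an arbitrary fixed value.

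Remark: At $t=0$, Eckman et al. [2021] set the estimator equal to $\mu(0)=1$ by convention. There is then no error to analyze, so we consider only the ratio above.

## 4 What Do Common Random Numbers Change?

Let $L$, $M$ and $N$ be deterministic, positive-integer-valued functions of an overall budget $c$. The notation $R(c)=O_p(h(c))$ means that $\{R(c)/h(c):c\ge c_0\}$ is tight for some $c_0$. All limits are taken as $c\to\infty$ unless otherwise indicated.

The result involves four constants:

$$
v:=\frac{\operatorname{var}Y_{11}}{\Delta^2},\qquad
r:=\frac{\operatorname{cov}(Y_{11},Y_{12})}{\Delta^2},\qquad
k:=\frac{\operatorname{cov}(Y_{11},Y_{21})}{\Delta^2},
$$

$$
q:=\frac{\operatorname{var}\big(\mu(t)Y_{01}+(1-\mu(t))Y_{*1}\big)}{\Delta^2}.
$$

Only $k$ depends on the design, and $k=0$ under Independence.

**Theorem 1 (Eckman et al. [2021], with explicit constants)** *Assume A1–A4 and let $\min(L,M)\to\infty$. Under CRN, let $N\to\infty$ as well.*

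1. *Under either design, $\mu(t;L,M,N)$ converges in probability to $\mu(t)$.*

2. *Under Independence, there is a random variable $\widetilde\mu(t;L,M,N)$ with mean $\mu(t)$ and variance*
$$
\varsigma^2=\frac{v-r}{MN}+\frac rM+\frac qL
$$
*such that $\mu(t;L,M,N)=\widetilde\mu(t;L,M,N)+O_p(L^{-1}+M^{-1})$.*

3. *Under CRN, there is a random variable $\widehat\mu(t;L,M,N)$ with mean $\mu(t)$ and variance*
$$
\kappa^2=\frac qL+\frac rM+\frac kN
$$
*such that $\mu(t;L,M,N)=\widehat\mu(t;L,M,N)+O_p(L^{-1}+M^{-1}+N^{-1})$.*

The constants of the original statement are thus $(a_1,\ldots,a_6)=(v-r,\,r,\,q,\,q,\,r,\,k)$. Conditioning on $X_1$ gives $r=\operatorname{var}f(X_1)/\Delta^2$ and $v-r=\mathbb{E}\sigma^2(X_1)/\Delta^2$, so the first three agree with those computed by Eckman et al. [2021].

The proof shows that the linear term $W$ of the error has variance

$$
w^2=\frac qL+\frac rM+\frac kN+\frac{v-r-k}{MN}
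$$

under both designs, with $k\ge0$. Hence CRN increase this variance by exactly $k(M-1)/(MN)$. The random variables in Parts 2 and 3 are

$$
\widetilde\mu=\mu(t)+W
\qquad\text{and}\qquad
\widehat\mu=\mu(t)+\frac{\kappa}{w}\,W.
$$

The factor $\kappa/w$ removes the $1/(MN)$ term from the variance and leaves the other three coefficients unchanged.

Remark: The original proof of Part 3 uses $W$ unmodified, which does not give the stated equality in general. Take $f(x)=x$ on $\{0,1\}$, with $x_0=1$, $x^*=0$ and $X_1$ uniform. Let $Y(x,\xi)=x+(2x-1)\xi$ with $\xi$ standard normal. Then A1–A4 hold, and under CRN we have $v=5/4$, $r=1/4$ and $k=0$. Along $L=M=N=n$, the variance $w^2=(q+1/4)/n+1/n^2$ is not of the form $(a_4+a_5+a_6)/n$.

## 5 Conclusions

At a fixed time and under A1–A4, the error of the estimated mean progress is a centered linear statistic divided by a quantity that tends to one in probability. The choice of design affects the variance of that statistic through a single covariance. These two facts give consistency and both expansions at once. As in the original theorem, the case in which $x^*$ is estimated from the same experiment is not covered.

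# Appendix

## A Proof of Theorem 1

Write $\mu=\mu(t)$. Let $h=L^{-1}+M^{-1}$ under Independence and $h=L^{-1}+M^{-1}+N^{-1}$ under CRN, so that $h\to0$.

Applying $y\mapsto(y-f(x^*))/\Delta$ to all outputs leaves $\mu$, its estimator and $v,r,k,q$ unchanged. We may therefore assume $f(x^*)=0$ and $f(x_0)=1$. By A1, A3 and A4, $\mathbb{E}Y_{mn}=\mu$, all outputs have finite variance, and $v\ge\mathbb{E}\sigma^2(X_1)>0$.

*The ratio.* Put $D:=\bar Y_0-\bar Y_*$ and $W:=\bar Y-\mu\bar Y_0-(1-\mu)\bar Y_*$. Then $\mathbb{E}W=0$ and, when $D\neq0$,

$$
\mu(t;L,M,N)=\mu+W/D. \tag{1}
$$

Read $1/D$ as $0$ when $D=0$. The variable $D$ averages $L$ i.i.d. terms of mean 1, and $|1/D-1|\le2|D-1|$ whenever $|D-1|\le1/2$. Chebyshev's inequality therefore shows that $\Pr\{D=0\}\to0$ and that the sequences $\sqrt L\,(1/D-1)$ and $L\,\mathbb{I}(D=0)$, indexed by $L\ge1$, are tight. Thus $1/D=1+O_p(h^{1/2})$, and (1) holds without the restriction $D\ne0$ up to an $O_p(h)$ term.

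*The variance.* Each $Y_{mn}$ has covariance $v$ with itself, $r$ with each of the other $N-1$ entries in its row, and $k$ with each of the other $M-1$ entries in its column. It is independent of the remaining entries, and the array is independent of $(\bar Y_0,\bar Y_*)$. Hence

$$
w^2:=\operatorname{var}W=\frac{v+(N-1)r+(M-1)k}{MN}+\frac qL. \tag{2}
$$

The first fraction is $\operatorname{var}\bar Y$, so it is nonnegative for all $M$ and $N$. Taking $M=1$ and $N$ large gives $r\ge0$, and symmetrically $k\ge0$. Thus $w>0$ and $\kappa^2\ge0$. Moreover $w^2=O(h)$ under both designs, because $k=0$ under Independence.

*The expansion.* The variable $Z:=W/w$ has mean 0 and variance 1, so $Z=O_p(1)$. For any deterministic $\lambda=\lambda(c)$,

$$
W/D=\lambda Z+(w-\lambda)Z+wZ\,(1/D-1).
$$

The last term is $O_p(h)$, so (1) gives

$$
\mu(t;L,M,N)=(\mu+\lambda Z)+O_p\big(h+|w-\lambda|\big), \tag{3}
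$$

where $\mu+\lambda Z$ has mean $\mu$ and variance exactly $\lambda^2$.

For Part 1, take $\lambda=0$ in (3) and note that $h+w\to0$.

For Part 2, take $\lambda=w$. Since $k=0$, (2) reads $w^2=\varsigma^2$.

For Part 3, take $\lambda=\kappa\ge0$. By (2),

$$
|w-\kappa|^2\le|w^2-\kappa^2|=\frac{|v-r-k|}{MN}\le|v-r-k|\,h^2,
$$

so the remainder in (3) is $O_p(h)$. $\square$
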